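# On the Noisy Gradient Descent that Tracks Its SDE Without Looking Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2020) proved that gradient descent with Gaussian sampling noise and learning rate $\eta$ follows its stochastic differential equation (SDE) with mean-square error $O(\eta^2)$. We determine how far this extends to other noise classes. We consider a fixed data set, a finite horizon, bounded Lipschitz gradients, noise with an exponential moment, and couplings that do not use the future of the Brownian motion. Every such noise, including that of SGD, admits error $O(\eta^{5/3})$. This is optimal whenever the gradient noise is skewed somewhere along the gradient flow, so the strong order is then exactly $5/6$. If the third moments of the sampling noise vanish, the error drops to $O(\eta^2\log(1/\eta))$. This is optimal up to a $\log\log$ factor when the gradient noise has nonzero excess kurtosis. The Gaussian rate holds for all losses in the class if and only if the sampling noise has the first four moments of a Gaussian.

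## 1 Introduction

Stochastic gradient descent (SGD) with a small learning rate $\eta$ is often studied through an SDE, which replaces the mini-batch noise by a Gaussian noise of equal covariance. Wu et al. (2020) asked what changes when one noise class replaces another. They factored the gradient noise into the gradient matrix and a *sampling noise*, and allowed the latter to have any distribution. The resulting algorithm is called multiplicative SGD (MSGD).

Their evidence suggests that the class matters little for generalization, but they singled out one advantage of the Gaussian class. Gaussian MSGD stays within $O(\eta)$ of a path of the SDE in root mean square (their Theorem 2), while they describe the approximation of SGD as only a weak one. This leads to a question:

*Which noise classes can follow a path of the SDE, and how closely?*

The answer depends on which couplings are allowed. In the theorem of Wu et al., and in the usual definition of a numerical scheme (Kloeden & Platen, 1992), the $k$-th iterate uses the Brownian motion only up to time $k\eta$. We keep this requirement and call such couplings *non-anticipating*. In optimal transport they are called causal (Lassalle, 2018; Backhoff et al., 2017). Three lines of earlier work are relevant.

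**Approximation in distribution** Li et al. (2017) established the weak approximation of SGD by an SDE. Bhattacharya & Jiang (2021) bounded the Wasserstein distance between online MSGD and its SDE at a fixed time. Such results do not provide one coupling that works at all times.

**Step-by-step couplings** The closest result is due to Fontaine et al. (2021), who couple each stochastic gradient to the current Brownian increment. For a fixed non-Gaussian noise this gives strong order $1/2$, up to a logarithm. Gradient flow achieves the same order, and they remark that the SDE might therefore be no better than gradient flow for general noise.

**Couplings of random walks** The dyadic construction of Komlós, Major & Tusnády (1975), extended to vectors by Zaitsev (1998), couples $N$ steps of a walk to Brownian motion with error $O(\log N)$. Davie (2014) applied this method to SDE schemes. It starts from the endpoint of the path, so it is anticipating. Skorokhod embedding runs forward in time and has error about $N^{1/4}$ (Strassen, 1967), which corresponds to order $3/4$.

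To our knowledge, the best order of a non-anticipating coupling has not been determined, even for a random walk.

**Contributions** Under the assumptions of Section 2, with the data set fixed and $\eta\to0$, we prove the following.

1. SGD, and MSGD with any other sampling noise, approximates its SDE with strong order $5/6$.
2. No non-anticipating coupling has a better order if the gradient noise is skewed at some point of the gradient flow. This holds for every such instance.
3. A sampling noise with zero third moments achieves mean-square error $O(\eta^2\log(1/\eta))$. Nonzero excess kurtosis forces this rate, up to a factor $\log\log(1/\eta)$.
4. The rate of Wu et al. extends to a sampling noise, for all losses, exactly when its first four moments are Gaussian.

## 2 The strong error of MSGD

Let $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ be the losses of the training examples. Write $L=\frac1n\sum_i\ell_i$, and let $G(\theta)=(\nabla\ell_1(\theta),\dots,\nabla\ell_n(\theta))$ be the gradient matrix. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$.

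**Sampling noise** A sampling noise is a centered random vector $V\in\mathbb R^n$. Denote its law by $\mu$ and its covariance by $\Sigma$. For SGD with batch size $b$, the entry $V_i$ is $1/b$ times the number of draws of example $i$, minus $1/n$. We assume:

- **(A1)** Each $\nabla\ell_i$ is bounded and Lipschitz.
- **(A2)** $\mathbb E e^{c|V|}<\infty$ for some $c>0$.

Assumption (A1) is the hypothesis of Wu et al. (2020, Theorem 2). Assumption (A2) holds for all the specific noises they consider.

**MSGD and its SDE** Fix $\theta_0$ and $T>0$, and put $N=\lfloor T/\eta\rfloor$. With $V_1,\dots,V_N$ i.i.d. of law $\mu$ and $W$ a standard Brownian motion in $\mathbb R^n$, define
$$\theta_k=\theta_{k-1}-\eta\nabla L(\theta_{k-1})-\eta\,G(\theta_{k-1})V_k,$$
$$d\Theta_t=-\nabla L(\Theta_t)\,dt-\sqrt\eta\,G(\Theta_t)\Sigma^{1/2}\,dW_t,\qquad\Theta_0=\theta_0 .$$
Let $\bar\theta_t$ be the gradient flow of $L$ started at $\theta_0$.

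**Non-anticipating couplings** A coupling of $(V_k)$ and $W$ is non-anticipating if there is a filtration $(\mathcal F_t)$ such that $W$ is an $(\mathcal F_t)$-Brownian motion and each $V_k$ is $\mathcal F_{k\eta}$-measurable. The $V_k$ must be exactly i.i.d., so the law of the algorithm is unchanged. The *optimal strong error* is
$$\mathcal E(\eta)=\inf\ \max_{0\le k\le N}\ \mathbb E|\theta_k-\Theta_{k\eta}|^2,$$
with the infimum over non-anticipating couplings. Strong order $\alpha$ means $\mathcal E(\eta)=O(\eta^{2\alpha})$.

Throughout, $\eta$ is sufficiently small. The positive constants $c,C$ may depend on $n,d,T,\theta_0,\mu$ and the losses, but not on $\eta$ or the coupling.

The problem reduces to one about sums. Set
$$Z_k=\frac{W_{k\eta}-W_{(k-1)\eta}}{\sqrt\eta},\qquad G_k=G(\bar\theta_{(k-1)\eta}),\qquad \Delta_k=\sum_{j\le k}G_j(\Sigma^{1/2}Z_j-V_j).$$

**Proposition 1.** *Assume (A1) and (A2). For any coupling, let $e=\max_k\|\theta_k-\Theta_{k\eta}\|_2$ and $\Delta=\max_k\|\Delta_k\|_2$. Then*
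$$e\le C\eta(\Delta+1),\qquad \eta\Delta\le C(e+\eta),\qquad \Delta\le C\max_k\Big\|\sum_{j\le k}(\Sigma^{1/2}Z_j-V_j)\Big\|_2 .$$

The proof is in Appendix A.1.

*Remark.* A step-by-step coupling also makes $V_{k+1}$ independent of $\mathcal F_{k\eta}$. Then $\Delta_k$ is a martingale, so
$$\mathbb E|\Delta_N|^2\ge\sum_k\mathcal W_2^2(G_kV,\,G_k\Sigma^{1/2}Z_1),$$
where $\mathcal W_2$ is the quadratic Wasserstein distance between the laws. By continuity, this sum is at least $cN$ unless $G(\bar\theta_t)V$ is Gaussian for all $t\le T$. Outside that case, these couplings cannot exceed order $1/2$. Our couplings let $V_{k+1}$ depend on the past of $W$ while keeping it independent of $V_1,\dots,V_k$.

## 3 Theoretical study

For $t\in[0,T]$ and $v\in\mathbb R^d$, let $\kappa_r(t,v)$ be the $r$-th cumulant of the projected gradient noise $v^\top G(\bar\theta_t)V$.

**Theorem 1 (Order 5/6).** *Assume (A1) and (A2).*

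*(a) $\mathcal E(\eta)\le C\eta^{5/3}$.*

*(b) If $\kappa_3(t,v)\ne0$ for some $t$ and $v$, then $\mathcal E(\eta)\ge c\,\eta^{5/3}$.*

The proof is in Appendices A.2 and A.3. We outline where the exponent comes from.

The coupling keeps a Gaussian *reservoir* of variance about $m$. At each step it adds the Brownian increment to the reservoir and splits the sum into a sampling noise and a new reservoir. To compensate for skewness, the covariance of the reservoir must perform a random walk. Confining that walk to a range of size $m$ costs mean-square error $m^{-2}$ per step. The total is $m+N/m^2$, which is minimized at $m\asymp N^{1/3}$.

For the lower bound, non-anticipation makes $\mathbb E[\Delta_k\mid V_1,\dots,V_k]$ a martingale. If the mean-square discrepancy is at most $m$, skewness forces this martingale to gain a constant amount of variance every $O(m^2)$ steps. Hence $N/m^2\lesssim m$.

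Three ingredients of the construction have precedents. Keeping the output independent of a stored quantity is the idea behind Burke's (1956) theorem on queues. The moving covariance is a matrix analogue of the random clock in Skorokhod embedding. The one-step estimate is a variant of the moment-matching bounds of Chen & Niles-Weed (2022).

**Theorem 2 (Noise without skewness).** *Assume (A1) and (A2).*

*(a) If all third moments of $V$ vanish, then $\mathcal E(\eta)\le C\eta^2\log(1/\eta)$. If, in addition, its fourth moments equal those of $\mathcal N(0,\Sigma)$, then $\mathcal E(\eta)\le C\eta^2$.*

*(b) If $\kappa_4(t,v)\ne0$ for some $t$ and $v$, then*
$$\mathcal E(\eta)\ge c\,\eta^2\,\frac{\log(1/\eta)}{\log\log(1/\eta)}.$$

The proof is in Appendices A.4 and A.5. For part (a), we prescribe the conditional density of the Gaussian walk given the sampling noises, and draw each new noise by Bayes' rule. This way of linking two processes comes from Rogers & Pitman (1981) and Diaconis & Fill (1990). The work lies in finding a density that stays nonnegative along every sequence of noises.

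**Corollary 3.** *A sampling noise satisfying (A2) has $\mathcal E(\eta)=O(\eta^2)$ for all losses satisfying (A1) if and only if its moments of order at most four equal those of $\mathcal N(0,\Sigma)$.*

*Proof.* Sufficiency is Theorem 2(a). If the moments differ, polarization gives $a\in\mathbb R^n$ such that $a^\top V$ has a nonzero third or fourth cumulant. Take $d=1$ and $\ell_i(\theta)=a_i\theta$, and apply Theorem 1(b) or 2(b). ∎

## 4 Case study

We apply the theorems to the noise classes of Wu et al. (2020). Each noise is compared with the SDE that has its own covariance. Put $g_i=v^\top\nabla\ell_i(\bar\theta_t)$ and $\bar g=\frac1n\sum_ig_i$.

### 4.1 SGD sampling noise

For sampling with replacement,
$$\kappa_3(t,v)=\frac1{b^2n}\sum_i(g_i-\bar g)^3 .$$
Thus $\mathcal E(\eta)\asymp\eta^{5/3}$ as soon as the per-example gradients are skewed in one direction at one time. For $n\ge3$, this holds for a generic gradient matrix $G(\theta_0)$.

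### 4.2 Bernoulli sampling noise

Each example independently receives weight $1/b$ with probability $b/n$, and weight zero otherwise. Then
$$\kappa_3(t,v)=\frac{(n-b)(n-2b)}{b^2n^3}\sum_ig_i^3 .$$
For $b\notin\{n/2,n\}$ and generic gradients, the order is again exactly $5/6$.

### 4.3 Sparse Gaussian sampling noise

Here $V_i=U_i\xi_i$, where $U$ is a rescaled SGD sampling noise and $\xi$ is an independent standard Gaussian vector. The third moments vanish by symmetry, and
$$\kappa_4(t,v)=3\operatorname{Var}\Big(\sum_iU_i^2g_i^2\Big).$$
If this variance is positive for some $t$ and $v$, then $\mathcal E(\eta)=\eta^2(\log(1/\eta))^{1-o(1)}$.

### 4.4 A discrete noise with the Gaussian rate

Let $V=\Sigma^{1/2}\xi$, where the $\xi_i$ are independent and take the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. Its first four moments are Gaussian. Hence $\mathcal E(\eta)=O(\eta^2)$, although $V$ takes only finitely many values.

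## 5 Discussion

**The cost of not looking ahead** Proposition 1 and Zaitsev's (1998) theorem give an anticipating coupling with error $O(\eta^2\log^2(1/\eta))$ under (A1) and (A2). Theorem 1 shows that, for skewed gradient noise, every non-anticipating coupling is polynomially worse.

**What remains open** The bounds in Theorem 2 differ by a factor $\log\log(1/\eta)$, which we have not removed. Our constants also depend on $n$, whereas the Gaussian bound of Wu et al. does not. The results therefore do not describe regimes in which $n$ grows with $1/\eta$.

## 6 Conclusion

For bounded Lipschitz gradients on a finite horizon, SGD does approximate its SDE in the strong sense. Without anticipation, its optimal order is $5/6$ whenever the gradient noise is skewed. The Gaussian class therefore has a real advantage over SGD. Among noises with an exponential moment, it shares its rate with exactly those that match its first four moments.

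## A Proofs omitted from the main paper

We use two classical facts about Gaussian measures.

- **Transport inequality** (Talagrand, 1996). For $\gamma=\mathcal N(0,\Lambda)$ and any probability measure $\nu$,
$$\mathcal W_2^2(\nu,\gamma)\le2\|\Lambda\|_{\rm op}\,\mathrm{KL}(\nu\|\gamma)\le2\|\Lambda\|_{\rm op}\,\chi^2(\nu\|\gamma).$$
- **Maximal correlation** (Janson, 1997, Chapter 10). If $\xi,\xi'$ are jointly Gaussian vectors with canonical correlations at most $\varrho$, then $\|\mathbb E[g(\xi)\mid\xi']\|_2\le\varrho\|g(\xi)\|_2$ for every centered square-integrable $g(\xi)$.

Write $\mathcal G_k=\sigma(V_1,\dots,V_k)$. In any dimension, let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on $|u|\le1$ and to $0$ on $|u|\ge2$.

### A.1 Proof of Proposition 1

The accumulated noise in each process is a martingale in that process's own filtration, with $L^2$ norm $O(\sqrt\eta)$. Gronwall's inequality gives
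$$\|\theta_k-\bar\theta_{k\eta}\|_2+\|\Theta_t-\bar\theta_t\|_2\le C\sqrt\eta .$$
Bounded coefficients also give $\|\Theta_t-\Theta_s\|_2\le C\eta$ for $|t-s|\le\eta$.

Replace $G$ by $G_j$ during step $j$ of each noise term. By orthogonality of martingale increments and the Itô isometry, the squared $L^2$ error is at most $CN\eta^3\le C\eta^2$. Therefore
$$\theta_k=\theta_0-\eta\sum_{j<k}\nabla L(\theta_j)-\eta\sum_{j\le k}G_jV_j+O_{L^2}(\eta),$$
$$\Theta_{k\eta}=\theta_0-\eta\sum_{j<k}\nabla L(\Theta_{j\eta})-\eta\sum_{j\le k}G_j\Sigma^{1/2}Z_j+O_{L^2}(\eta).$$
Each estimate involves one process only, so it holds under every coupling. Subtracting,
$$\|\theta_k-\Theta_{k\eta}-\eta\Delta_k\|_2\le C\eta\sum_{j<k}\|\theta_j-\Theta_{j\eta}\|_2+C\eta .$$
The first claim follows by Gronwall's inequality, and the second by the triangle inequality. The third follows by summation by parts, since $|G_{j+1}-G_j|\le C\eta$. ∎

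**Normalization for the upper bounds.** By the third claim, it suffices to couple the partial sums of $V_k$ and $\Sigma^{1/2}Z_k$. Both lie in the range of $\Sigma$. Restricting to that range and whitening, we assume $\Sigma=I$ in A.2 and A.4, and still call the dimension $n$. Both constructions compute $V_k$ from $Z_1,\dots,Z_k$ and auxiliary randomness independent of $W$, so they are non-anticipating.

### A.2 Proof of Theorem 1(a)

Set $m=N^{1/3}$. We construct a coupling with
$$\max_{k\le N}\mathbb E\Big|\sum_{j\le k}(Z_j-V_j)\Big|^2\le Cm. \tag{1}$$
By Proposition 1, this proves the claim.

For $x\in\mathbb R^n$, define a truncation and a symmetric matrix by
$$\tilde x=x\,\mathbf 1\{|x|\le m^{1/4}\},\qquad K(x)=-\tfrac13\,\mathbb E[\langle V,x\rangle VV^\top].$$
The map $K$ is linear. By (A2), $\mathbb E|V-\tilde V|^r=O(m^{-10})$ for every fixed $r\ge1$.

**Lemma 4.** *Let $\Lambda,\beta$ be symmetric matrices with $\frac m2I\preceq\Lambda\preceq\frac{3m}2I$ and $|\beta|\le1$. Let $\xi\sim\mathcal N(0,I)$ be independent of $V$. Then*
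$$\mathcal W_2^2\Big(\mathcal N(0,\Lambda+I),\ V+(\Lambda+K(\tilde V)-\beta)^{1/2}\xi\Big)\le C\big(m^{-3}+|\beta|^2/m\big).$$

*Proof.* The square root is $Cm^{-1/2}$-Lipschitz on matrices $\succeq\frac m4I$. So replacing $\beta$ by zero costs $C|\beta|^2/m$ in mean square. Replacing $V$ by $\tilde V$ costs $O(m^{-10})$.

Now rescale space by $t=m^{-1/2}$ and put $\Gamma=\Lambda/m$. Let $\varphi_\Gamma$ denote the density of $\mathcal N(0,\Gamma)$. The difference of the two densities is $F(t,\cdot)$, where
$$F(s,y)=\mathbb E\,\varphi_{\Gamma+s^2K(\tilde V)}(y-s\tilde V)-\varphi_{\Gamma+s^2I}(y),\qquad0\le s\le t .$$
Its Fourier transform in $y$ is
$$e^{-u^\top\Gamma u/2}\Big(\mathbb E\,e^{is\langle u,\tilde V\rangle-s^2u^\top K(\tilde V)u/2}-e^{-s^2|u|^2/2}\Big).$$
With $V$ in place of $\tilde V$, the formal Taylor coefficients of $s^0,s^1,s^2$ in the bracket vanish. Since $\mathbb E[\langle u,V\rangle K(V)]=K(u)$, the coefficient of $s^3$ is
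$$-\tfrac i6\mathbb E\langle u,V\rangle^3-\tfrac i2u^\top K(u)u=0 .$$
Hence the coefficients of $s^0,\dots,s^3$ in $F$ are combinations of derivatives of $\varphi_\Gamma$ with weights $O(m^{-10})$.

For $s\le t$, both $|s\tilde V|$ and $|s^2K(\tilde V)|$ tend to zero uniformly as $m\to\infty$. Derivatives of a Gaussian density in its mean and covariance are polynomials times that density. Therefore
$$|\partial_s^4F(s,y)|\le C\,\mathbb E(1+|V|)^4\,e^{-\frac25y^\top\Gamma^{-1}y}.$$
Taylor's theorem gives $|F(t,y)|\le Ct^4e^{-\frac25y^\top\Gamma^{-1}y}$. Also $\varphi_{\Gamma+t^2I}(y)\ge ce^{-\frac12y^\top\Gamma^{-1}y}$. Thus the $\chi^2$ divergence is at most $Ct^8=Cm^{-4}$. The transport inequality, in the original scale, gives $Cm^{-3}$. ∎

**Confining the covariance.** We define matrices $\Lambda_k=m(I+Q_k/2)$ as functions of an i.i.d. sequence $V_1,V_2,\dots$. Start from $Q_0=0$ and set
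$$y_k=1-|Q_k|^2,\qquad\beta_k=\frac{a\,Q_k}{m\,y_k},\qquad\Lambda_{k+1}=\Lambda_k+K(\tilde V_{k+1})-\beta_k,$$
where the constant $a$ is chosen below. Freeze the recursion at $\tau=\min\{k:y_k<m^{-1/2}\}$.

For $k<\tau$ and large $m$, we have $|\beta_k|\le1$ and $|y_{k+1}-y_k|\le Cm^{-3/4}\le y_k/2$. In particular $|Q_k|<1$ and $\frac m2I\preceq\Lambda_k\preceq\frac{3m}2I$ for all $k$. Expanding $|Q_{k+1}|^2$ on $\{k<\tau\}$ gives
$$\mathbb E[y_{k+1}-y_k\mid\mathcal G_k]\ge\frac{4a|Q_k|^2}{m^2y_k}-\frac C{m^2},\qquad\mathbb E[(y_{k+1}-y_k)^2\mid\mathcal G_k]\le\frac C{m^2},$$
with $C$ independent of $a$. By Taylor's theorem,
$$\mathbb E[y_{k+1}^{-10}-y_k^{-10}\mid\mathcal G_k]\le m^{-2}y_k^{-12}\big(C_1-40a|Q_k|^2\big),$$
with $C_1$ independent of $a$. Take $20a=C_1+1$. Treating the cases $|Q_k|^2\ge\frac12$ and $y_k>\frac12$ separately, the right side is at most $m^{-2}(C-y_k^{-12})$. Summing,
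$$\mathbb E\,y_{N\wedge\tau}^{-10}+m^{-2}\,\mathbb E\sum_{k<N\wedge\tau}y_k^{-12}\le1+CN/m^2\le Cm .$$
Consequently
$$\mathbb P(\tau\le N)\le Cm^{-4},\qquad\mathbb E\sum_{k<N\wedge\tau}|\beta_k|^2\le Cm. \tag{2}$$

**The coupling.** We maintain a reservoir $\rho_k$ whose law given $\mathcal G_k$ is $\mathcal N(0,\Lambda_k)$. Draw $\rho_0\sim\mathcal N(0,mI)$ independently of $W$. At step $k+1$, put $U_{k+1}=\rho_k+Z_{k+1}$. Its law given $\mathcal G_k$ is $\mathcal N(0,\Lambda_k+I)$.

If $k<\tau$, consider a pair $(V,\rho)$ with $V\sim\mu$ and
$$\rho\mid V\sim\mathcal N\big(0,\Lambda_k+K(\tilde V)-\beta_k\big).$$
Couple $V+\rho$ optimally to $U\sim\mathcal N(0,\Lambda_k+I)$, and glue to obtain a law for $(U,V,\rho)$. This can be done measurably in $\Lambda_k$ (Villani, 2009, Corollary 5.22). Using fresh randomness, draw $(V_{k+1},\rho_{k+1})$ from this law conditioned on $U=U_{k+1}$. Set
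$$\delta_{k+1}=U_{k+1}-V_{k+1}-\rho_{k+1}.$$
If $k\ge\tau$, draw $V_{k+1}\sim\mu$ and $\rho_{k+1}\sim\mathcal N(0,\Lambda_\tau)$ independently with fresh randomness, and set $\delta_{k+1}=0$.

In both cases $V_{k+1}$ has law $\mu$ given $\mathcal G_k$, and $\rho_{k+1}$ has law $\mathcal N(0,\Lambda_{k+1})$ given $\mathcal G_{k+1}$. By induction the $V_k$ are i.i.d., so (2) applies. Moreover $\mathbb E[\delta_{k+1}\mid\mathcal G_k]=0$. Lemma 4 and (2) give
$$\sum_{j\le N}\mathbb E|\delta_j|^2\le C(Nm^{-3}+1)\le C. \tag{3}$$

**The errors decorrelate.** Fix $i$. For $k\ge i$, let
$$g_k=\mathbb E[\delta_i\mid\mathcal G_k,\rho_k]-\mathbb E[\delta_i\mid\mathcal G_k],\qquad g_k'=\mathbb E[\delta_i\mid\mathcal G_k,U_{k+1}]-\mathbb E[\delta_i\mid\mathcal G_k].$$
Since $Z_{k+1}$ is independent of the past, $g_k'=\mathbb E[g_k\mid\mathcal G_k,U_{k+1}]$. Given $\mathcal G_k$, the vectors $\rho_k$ and $U_{k+1}$ are jointly Gaussian, with canonical correlations at most $\varrho=(1+\frac2{3m})^{-1/2}$. Hence $\|g_k'\|_2\le\varrho\|g_k\|_2$.

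Given $(\mathcal G_k,U_{k+1})$, the pair $(V_{k+1},\rho_{k+1})$ is independent of $\delta_i$. Together with $\mathbb E[\delta_{k+1}\mid\mathcal G_k]=0$, this implies
$$g_{k+1}=\mathbb E[g_k'\mid\mathcal G_{k+1},\rho_{k+1}]-\mathbb E[g_k'\mid\mathcal G_{k+1}],\qquad\mathbb E\langle\delta_i,\delta_{k+1}\rangle=\mathbb E\langle g_k',\delta_{k+1}\rangle .$$
The first identity exhibits $g_{k+1}$ as an orthogonal projection of $g_k'$, so $\|g_{k+1}\|_2\le\|g_k'\|_2$. Iterating from $\|g_i\|_2\le\|\delta_i\|_2$, we obtain
$$|\mathbb E\langle\delta_i,\delta_j\rangle|\le\varrho^{|i-j|}\|\delta_i\|_2\|\delta_j\|_2 .$$
By (3), $\mathbb E|\sum_{j\le k}\delta_j|^2\le C/(1-\varrho)\le Cm$.

**Total error.** On $\{k\le\tau\}$,
$$\sum_{j\le k}(Z_j-V_j)=\rho_k-\rho_0+\sum_{j\le k}\delta_j,$$
and the right side has second moment $O(m)$. Under any coupling, the left side has fourth moment $O(N^2)$. By Cauchy–Schwarz and (2), the event $\{\tau<k\}$ contributes at most $CNm^{-2}=Cm$. This proves (1). ∎

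### A.3 Proof of Theorem 1(b)

**Setup for both lower bounds.** Fix a non-anticipating coupling, and suppose $\kappa_r(t,v)\ne0$ with $r\in\{3,4\}$. Put
$$x_j=v^\top G_jV_j,\qquad z_j=v^\top G_j\Sigma^{1/2}Z_j,\qquad\epsilon_k=\sum_{j\le k}(z_j-x_j),\qquad D=1+\max_{k\le N}\mathbb E\epsilon_k^2 .$$
Since $\epsilon_k=v^\top\Delta_k$, Proposition 1 reduces the task to a lower bound on $D$. By continuity, there is a set $J$ of at least $cN$ consecutive indices on which the $r$-th cumulant of $x_j$ has one sign and absolute value at least $c$.

The process $M_k=\mathbb E[\epsilon_k\mid\mathcal G_k]$ is a centered $(\mathcal G_k)$-martingale with $\mathbb EM_N^2\le D$. Indeed, $x_{k+1}$ is independent of $\mathcal G_k$, and so is $z_{k+1}$ because $\mathcal G_k\subset\mathcal F_{k\eta}$.

For an integer $R$, consider a window $(k,k']\subset J$ with $k'=k+R^2$. Let $S$ and $B$ be the sums of $x_j$ and $z_j$ over the window. Then
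$$S+\epsilon_{k'}=B+\epsilon_k. \tag{4}$$
Here $S$ is $\mathcal G_{k'}$-measurable and independent of $\mathcal G_k$, while $B$ is independent of $(\mathcal G_k,\epsilon_k)$. They have equal variances. For large $R$, expanding the logarithm of each characteristic function gives
$$\mathbb Ee^{iS/R}=\mathbb Ee^{iB/R}\exp\Big(-\frac{i\bar\kappa_3}{6R}+\frac{\bar\kappa_4}{24R^2}+O(R^{-3})\Big), \tag{5}$$
where $\bar\kappa_3,\bar\kappa_4$ are the average cumulants of the $x_j$ in the window, and $\mathbb Ee^{iB/R}\in[c,1]$.

**The skewed case.** Let $r=3$. By (5), there are constants $c_0,R_1$ such that $|\mathbb E\sin(S/R)|\ge c_0/R$ for $R\ge R_1$.

Apply $\sin(\cdot/R)$ to (4), and expand the two sides to first order in $\epsilon_{k'}$ and $\epsilon_k$. Each remainder has expected absolute value at most $D/(2R^2)$. On the right,
$$\mathbb E\sin(B/R)=0,\qquad\mathbb E[\epsilon_k\cos(B/R)]=0 .$$
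On the left, since $M_k$ is centered and independent of $S$,
$$\mathbb E[\epsilon_{k'}\cos(S/R)]=\mathbb E[(M_{k'}-M_k)\cos(S/R)].$$
It follows that
$$c_0\le\|M_{k'}-M_k\|_2+D/R .$$
Choose $R=\lceil\max(R_1,2D/c_0)\rceil\le CD$. Then every window in $J$ has $\|M_{k'}-M_k\|_2\ge c_0/2$. Summing squares over disjoint windows gives
$$D\ge\mathbb EM_N^2\ge\frac{c_0^2}4\Big(\frac{cN}{R^2}-1\Big).$$
Thus $N\le CDR^2\le CD^3$. Proposition 1 now gives $\mathcal E(\eta)\ge c\eta^2N^{1/3}\ge c\eta^{5/3}$. ∎

### A.4 Proof of Theorem 2(a)

Let $\gamma=\mathcal N(0,I)$, and suppose the moments of $\mu$ and $\gamma$ agree up to order $r\in\{3,4\}$. Put $S_k=V_1+\dots+V_k$. A hat denotes the Fourier transform.

**Splitting $\gamma-\mu$ into scales.** Let $\psi(u)=\zeta(u)-\zeta(2u)$, which is supported on $\frac12\le|u|\le2$. Sums over $R$ run over $\{2^iR_0:i\ge0\}$, with a constant $R_0\ge1$ chosen below. Then $\sum_R\psi(Ru)=\zeta(R_0u)$ for $u\ne0$. Define real functions $g_{R,s}$, for integers $s\ge0$, by
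$$\hat g_{R,s}(u)=\psi(Ru)\,\big(\hat\gamma(u)-\hat\mu(u)\big)\,e^{-s|u|^2/2}.$$
They have integral zero, and $g_{R,s+1}=g_{R,s}*\gamma$.

Consider derivatives in the variable $Ru$ on the support of $\psi$. By moment matching, every derivative of fixed order of $\hat\gamma-\hat\mu$ is $O(R^{-r-1})$. Those of $e^{-s|u|^2/2}$ are $O(e^{-s/(10R^2)})$. Put $a=n+2$ and $h_R(y)=R^{-n}(1+|y|^2/R^2)^{-a}$. Fourier inversion and integration by parts give
$$|g_{R,s}(y)|\le CR^{-r-1}e^{-s/(10R^2)}h_R(y), \tag{6}$$
with $C$ independent of $R\ge1$ and $s$.

**Martingale weights.** Let
$$w_R(x)=\Big(1+\frac{|x|^2}{20anR^2}\Big)^{-a},\qquad\bar w_R(x)=\mathbb E\,w_R(x+V).$$
The function $w_R$ is convex in $|x|^2$, and $\mathbb E|x+V|^2=|x|^2+n$. Jensen's inequality gives $\bar w_R\ge e^{-1/(20R^2)}w_R$. For $k\ge j$, define
$$\omega^R_{j,k}=\prod_{i=j+1}^k\frac{w_R(S_i-S_j)}{\bar w_R(S_{i-1}-S_j)}.$$
For i.i.d. noises, this is a martingale in $k$ started at $1$. Telescoping the product shows that, along every sequence of noises,
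$$0<\omega^R_{j,k}\le e^{(k-j)/(20R^2)}\,w_R(S_k-S_j). \tag{7}$$
The inequality $1+|y|^2\le2(1+|y+x|^2)(1+|x|^2)$ also gives
$$w_R(x)\,h_R(y+x)\le Ch_R(y). \tag{8}$$

Now define
$$\nu_k(y)=\sum_R\sum_{j=0}^{k-1}\omega^R_{j,k}\,g_{R,k-1-j}(y-S_j).$$
By (6)–(8), the term indexed by $(R,j)$ has absolute value at most
$$CR^{-r-1}e^{-(k-j)/(20R^2)}h_R(y-S_k).$$
Hence, for every sequence of noises and every $k\le N$,
$$|\nu_k(y)|\le q(y-S_k),\qquad q=C_0\sum_RR^{-r-1}\min(R^2,N)\,h_R, \tag{9}$$
where $C_0$ is independent of $R_0$ and $N$. Since $\int q\le CR_0^{1-r}$, we can fix $R_0$, independently of $N$, so that $\int q\le\frac12$.

**A density that dominates the corrections.** Let $p_0$ be an even probability density with finite second moment and with $\hat p_0$ supported on $|u|\le1/R_0$. For example, normalize the square of a real even Schwartz function whose Fourier support is small enough. Define the probability density
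$$p=\Big(1-\int q\Big)\sum_{i\ge0}p_0*q^{*i}.$$
Then $p*q\le p$, and $\hat p$ is supported on $|u|\le1/R_0$. Since $q$ is even and $\int q\le\frac12$,
$$\int|y|^2p\le C+C\int|y|^2q\le C+C\sum_RR^{1-r}\min(R^2,N)\le\begin{cases}C\log N,&r=3,\\ C,&r=4.\end{cases} \tag{10}$$

Set
$$\pi_k(y)=p(y-S_k)+(p*\nu_k)(y).$$
By (9), $0\le\pi_k\le2p(\cdot-S_k)$. Also $\int\nu_k=0$, so $\pi_k$ is a probability density for every sequence of noises.

Write $\pi_{k+1}^x$ for $\pi_{k+1}$ when $V_{k+1}=x$. Averaging over $x$ and using the martingale property of the weights,
$$\int\pi^x_{k+1}\,\mu(dx)=(p*\mu)(\cdot-S_k)+p*\nu_k*\gamma+\sum_R(p*g_{R,0})(\cdot-S_k).$$
Comparing Fourier transforms shows that $\sum_Rp*g_{R,0}=p*(\gamma-\mu)$. Therefore
$$\int\pi^x_{k+1}\,\mu(dx)=\pi_k*\gamma. \tag{11}$$

**The coupling.** Draw $Y_0\sim p=\pi_0$ independently of $W$, and let $Y_k=Y_0+Z_1+\dots+Z_k$. Using fresh randomness, draw $V_{k+1}$ from
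$$\frac{\pi^x_{k+1}(Y_{k+1})}{(\pi_k*\gamma)(Y_{k+1})}\,\mu(dx).$$
The denominator is positive, and (11) shows that this is a probability measure.

Suppose $Y_k$ has density $\pi_k$ given $\mathcal G_k$. Then $Y_{k+1}$ has density $\pi_k*\gamma$ given $\mathcal G_k$. So the conditional law of $(V_{k+1},Y_{k+1})$ is $\mu(dx)\,\pi^x_{k+1}(y)\,dy$. By induction, the $V_k$ are i.i.d. with law $\mu$, and $Y_k$ has density $\pi_k$ given $\mathcal G_k$ for all $k\le N$. Finally,
$$\mathbb E\Big|\sum_{j\le k}(Z_j-V_j)\Big|^2\le2\,\mathbb E|Y_k-S_k|^2+2\,\mathbb E|Y_0|^2\le6\int|y|^2p .$$
The claim follows from (10) and Proposition 1. ∎

### A.5 Proof of Theorem 2(b)

We may assume $\kappa_3(\cdot,v)=0$ on $[0,T]$, since otherwise Theorem 1(b) gives a stronger bound. Use the setup of A.3 with $r=4$, and put $\lambda=\log N$. We must show that $D\ge c\lambda/\log\lambda$, so we may also assume $D\le\lambda$.

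Let $A=\lceil\lambda^6\rceil$, and consider the scales $R=A^i\le N^{1/10}$ with $i\ge1$. There are at least $c\lambda/\log\lambda$ of them. We show that each contributes a constant to $D$. All estimates below are uniform over these scales.

Fix $R$ and write $k'=k+R^2$. Let $\operatorname{Av}$ denote the average over $k$ in the first half of $J$. Each martingale increment belongs to at most $R^2$ windows, so
$$R\operatorname{Av}\|M_{k'}-M_k\|_2\le CR^2\sqrt{D/N}\le CN^{-1/4}. \tag{12}$$

**A truncated second moment has small drift.** Let
$$\phi(y)=y^2\,\zeta\big(y/(AR)\big),\qquad H_k=\mathbb E[\phi(\epsilon_k)\mid\mathcal G_k].$$
Then $H_k\ge0$, $\mathbb EH_k\le D$, and $|\phi'(y)-2y|\le C|y|\,\mathbf 1\{|y|>AR\}$. Integrating the last bound gives
$$|\phi(y+s)-\phi(y)-2ys-s^2|\le\begin{cases}C\lambda y^2/A,&|s|\le\lambda R,\\ C(|ys|+s^2),&\text{for all }s.\end{cases}$$
For the first line, note that the left side vanishes unless $|y|\ge AR/2$.

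By (A2), Bernstein's inequality and $R\ge\lambda$, each of $|S|$ and $|B|$ exceeds $\lambda R$ with probability at most $2e^{-c\lambda^2}$. By Hölder's inequality, these events contribute $O(N^{-1})$ to the expected remainder.

Apply $\phi$ to (4) and condition on $\mathcal G_k$. The terms $S^2$ and $B^2$ cancel, and
$$\mathbb E[\epsilon_kB\mid\mathcal G_k]=0,\qquad\mathbb E[\epsilon_{k'}S\mid\mathcal G_k]=\mathbb E[(M_{k'}-M_k)S\mid\mathcal G_k].$$
Thus, by (12), the drift $d_k=\mathbb E[H_{k'}-H_k\mid\mathcal G_k]$ satisfies
$$\operatorname{Av}\mathbb E|d_k|\le CN^{-1/4}+C\lambda D/A\le C\lambda^{-4}. \tag{13}$$

**It changes little over a window.** Let $E_k=\{H_k\le2D\}\in\mathcal G_k$, so that $\mathbb P(E_k)\ge\frac12$. Apply the inequality
$$\tfrac12e^{-h}(h-h')_+^2\le e^{-h'}-e^{-h}+e^{-h}(h'-h)$$
with $h=H_k/D$ and $h'=H_{k'}/D$. Take expectations and average over $k$. The difference $e^{-h'}-e^{-h}$ telescopes to $O(R^2/N)$, and (13) bounds the last term. Hence
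$$\operatorname{Av}\mathbb E\big[\mathbf 1_{E_k}(H_k-H_{k'})_+^2\big]\le CD^2\lambda^{-4}\le C\lambda^{-2}.$$
Using $|x|=x+2(-x)_+$, Cauchy–Schwarz and (13), we obtain
$$\operatorname{Av}\mathbb E\big[\mathbf 1_{E_k}|H_{k'}-H_k|\big]\le C/\lambda. \tag{14}$$

**Each scale contributes a constant.** Let
$$f(y)=R^2\cos(y/R),\qquad\Psi_R(y)=y^2\min\{|y|/R,\ 1,\ AR/|y|\}.$$
For all $s$ and $y$,
$$\big|f(s+y)-f(s)-f'(s)y-\tfrac12f''(s)\phi(y)\big|\le C\Psi_R(y).$$
For $|y|\le AR$ this is Taylor's theorem. For $|y|>AR$, each term is at most $CAR|y|$.

Apply this expansion to both sides of (4), multiply by $\mathbf 1_{E_k}$, and take expectations. Up to an error $C\,\mathbb E[\Psi_R(\epsilon_k)+\Psi_R(\epsilon_{k'})]$, the following two quantities are equal:
$$\mathbb E\Big[\mathbf 1_{E_k}\big(f(S)+f'(S)M_{k'}+\tfrac12f''(S)H_{k'}\big)\Big],\qquad\mathbb E\Big[\mathbf 1_{E_k}\big(f(B)+f'(B)M_k+\tfrac12f''(B)H_k\big)\Big].$$
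We have $|f'|\le R$ and $|f''|\le1$. By (12) and (14), replacing $M_{k'},H_{k'}$ by $M_k,H_k$ changes the first quantity by $o(1)$ on average. The expectations then factor, because $S$ and $B$ are each independent of $\mathcal G_k$. Equation (5), with $\bar\kappa_3=0$ and $|\bar\kappa_4|\ge c$, gives
$$|\mathbb Ef(S)-\mathbb Ef(B)|\ge c,\qquad|\mathbb Ef'(S)-\mathbb Ef'(B)|+|\mathbb Ef''(S)-\mathbb Ef''(B)|\le C/R .$$
The derivative terms therefore contribute at most $CD/R=o(1)$. Since $\mathbb P(E_k)\ge\frac12$, we conclude that
$$\frac1N\sum_{k\le N}\mathbb E\,\Psi_R(\epsilon_k)\ge c .$$

Summing two geometric series shows that $\sum_{i\ge1}\Psi_{A^i}(y)\le Cy^2$. Summing the last display over the scales therefore gives $D\ge c\lambda/\log\lambda$. Proposition 1 completes the proof. ∎
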